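# A SHORT PROOF THAT CLAUSE PREDICTIONS BEAT 7/8 FOR MAX-E3SAT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Clause Advice model for Max-E3SAT, every clause predicts the value of each of its variables in an optimal assignment, and each prediction is correct with probability $(1+\varepsilon)/2$. A recent paper obtains approximation factor $7/8+\Theta(\varepsilon^2/\log(1/\varepsilon))$ in this model. Its proof combines Håstad's bounded-occurrence algorithm with a semidefinite programming algorithm whose analysis is computer-assisted.

We give an elementary one-page proof of the stronger bound $7/8+\varepsilon^2/800$. The algorithm returns the better of two assignments: the majority vote of the predictions, and the output of the classic greedy algorithm run in random order. The only outside result used is Hoeffding's inequality. The same proof beats the random assignment for Max-E$k$SAT for every fixed $k$.

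## 1 INTRODUCTION

Learning-augmented algorithms use unreliable predictions to get past worst-case barriers. For constraint satisfaction problems, this approach was developed by Cohen-Addad et al. (2024) and Ghoshal et al. (2025). Max-E3SAT is a natural test case. A random assignment satisfies $7/8$ of the clauses on average, and no better constant factor is achievable in polynomial time unless $P=NP$ (Håstad, 2001).

The paper *Using Clause Predictions for Learning-Augmented Constraint Satisfaction* (Anonymous, n.d.), cited below as [CP], shows that weak predictions attached to the clauses break this barrier. Its proof, the only earlier one we know of, has four stages:

1. Fix the variables that occur at least $10\log(1/\varepsilon)/\varepsilon^2$ times, once following their majority votes and once opposing them.
2. Run the algorithm of Håstad (2000) on both resulting formulas. The required guarantee is proved through ten subcases.
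3. Run the semidefinite programming algorithm of Karloff & Zwick (1997) on both formulas. Its guarantee rests on the computer-assisted proof of Zwick (2002).
4. Balance the four bounds by a further case analysis.

This leads to two questions.

*Question 1: Can clause predictions be shown to beat $7/8$ without this machinery?*

*Question 2: Does the result extend to longer clauses, as asked in [CP, Section 3]?*

### 1.1 Our Contributions and Discussion of Results

**Contribution Towards Question 1.** We first recall the model. Fix an optimal assignment $x^*\in\{-1,1\}^n$ and a parameter $\varepsilon\in(0,1]$.

**Definition 1.1** (Clause Advice, [CP]). *For each clause $C$ and each variable $x_i$ of $C$, the algorithm receives a bit $\tilde x_i(C)$. It equals $x_i^*$ with probability $(1+\varepsilon)/2$ and $-x_i^*$ otherwise. Different clauses give independent advice.*

We need no independence among the three bits of a single clause.

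**Theorem 1.2.** *Given an unweighted Max-E3SAT formula and Clause Advice with parameter $\varepsilon\in(0,1]$, Algorithm 2 runs in polynomial time and satisfies at least*

$$\left(\frac78+\frac{\varepsilon^2}{800}\right)OPT$$

*clauses in expectation.*

This implies the main theorem of [CP] (Theorem 1.4 there). The advantage $\Theta(\varepsilon^2/\log(1/\varepsilon))$ stated there is meaningful for $\varepsilon$ bounded away from $1$, and in that range it is $O(\varepsilon^2)$. As $\varepsilon\to0$, our advantage is larger by a logarithmic factor.

The algorithm does not need to know $\varepsilon$. It also satisfies at least $7/8$ of the clauses on every run, even if the advice is arbitrary.

**Contribution Towards Question 2.** The clause length affects only the constants in the proof.

**Corollary 1.3.** *For every fixed $k$, unweighted Max-E$k$SAT with Clause Advice has a polynomial-time algorithm with expected approximation factor at least $1-2^{-k}+\varepsilon^2/(k8^k)$.*

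**Organization.** Section 2 states the two lemmas and the algorithm. Appendix A discusses related work. The complete proofs are in Appendices B and C.

### 1.2 Technical Overview

The difficulty in [CP] comes from fixing some variables by advice and then optimizing over the others. Fixing variables shortens clauses, and the remaining formula may have average value well below $7/8$. The inverted predictions and the semidefinite program compensate for this.

We avoid the problem by never mixing advice and optimization in one assignment. Instead, we compare two separate assignments through a single number $r$, the number of variables on which the objective actually depends.

- **Majority vote loses at most $r/\varepsilon^2$ against the optimum.** A variable with $d$ occurrences is wrong with probability at most $e^{-\varepsilon^2d/2}$, and the error costs at most $d$ clauses. The product is below $1/\varepsilon^2$ for every $d$, so no occurrence threshold is needed.
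- **Greedy gains at least $r/96$ over the average.** It gains at least $1/8$ whenever its choice is not a tie. Ties are ruled out by a parity condition that depends only on the order of the variables, and not on the values assigned. In a random order, this condition holds with probability at least $1/12$.

A weighted average of the two bounds eliminates $r$.

This dichotomy is in the spirit of the hybrid algorithm of Kim & Williams (2010), with majority vote in place of their exhaustive search. They and Crowston et al. (2011) already obtain a gain of $\Omega(r)$ by other algorithms. We prove the bound we need directly.

### 1.3 Preliminaries and Notation

**Definition 1.4** (Max-E$k$SAT). *The input is a list $\phi$ of $m$ clauses over $x_1,\dots,x_n$, with repetitions allowed. Each clause is an OR of $k$ literals on distinct variables. The task is to maximize the number $f(x)$ of satisfied clauses.*

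We encode True as $1$ and False as $-1$. Let $OPT=f(x^*)\le m$, and let $d_i$ be the number of clauses containing the variable $x_i$. We write $x^S=\prod_{j\in S}x_j$. We set $\operatorname{sgn}(a)=1$ for $a\ge0$ and $\operatorname{sgn}(a)=-1$ otherwise.

We use the following case of the inequality of Hoeffding (1963): if $X_1,\dots,X_d\in\{-1,1\}$ are independent, each with mean $\varepsilon>0$, then

$$\Pr[X_1+\dots+X_d\le0]\le e^{-\varepsilon^2d/2}.\tag{1}$$

## 2 ALGORITHM FOR MAX-E3SAT WITH CLAUSE ADVICE

A clause with literals $\ell_1,\ell_2,\ell_3$, each of the form $\pm x_j$, has indicator $1-(1-\ell_1)(1-\ell_2)(1-\ell_3)/8$. Summing over the clauses and collecting terms gives

$$8f(x)=7m+\sum_{1\le|S|\le3}c_S\,x^S,\qquad c_S\in\mathbb Z.\tag{2}$$

**Definition 2.1.** *An index $i$ is relevant if $c_S\neq0$ for some $S\ni i$. Let $R$ be the set of relevant indices, and let $r=|R|$.*

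By (2), $f$ depends only on the coordinates in $R$. A variable may occur in the formula without being relevant. For example, the four clauses $(\pm x_1\vee\pm x_2\vee x_3)$ give $8f=28+4x_3$, so $R=\{3\}$.

The first lemma is useful when $r$ is small, and the second when $r$ is large.

**Lemma 2.2.** *The majority assignment $y_i=\operatorname{sgn}\big(\sum_{C\ni x_i}\tilde x_i(C)\big)$ satisfies $\mathbb E f(y)\ge OPT-r/\varepsilon^2$.*

**Lemma 2.3.** *The output $z$ of Algorithm 1 always satisfies $f(z)\ge7m/8$. Moreover, $\mathbb E f(z)\ge7m/8+r/96$.*

### 2.1 The Main Algorithm

Algorithm 1 is the greedy algorithm of Johnson (1974), that is, the method of conditional expectations, run in random order. Each variable maximizes the sum of the monomials that it completes.

**Algorithm 1** GREEDY$(\phi)$

1. Compute the coefficients $c_S$ in (2).
2. Choose a uniformly random order of $1,\dots,n$.
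3. For each $i$ in this order, set
$$a_i\leftarrow\sum_{S:\ i\text{ is the last element of }S}c_S\,z^{S\setminus\{i\}},\qquad z_i\leftarrow\operatorname{sgn}(a_i).$$
4. Return $z$.

**Algorithm 2** VOTE-OR-GREEDY$(\phi,\tilde x)$

1. Let $y$ be the majority assignment.
2. Let $z\leftarrow$ GREEDY$(\phi)$.
3. Return whichever of $y$ and $z$ satisfies more clauses.

At most $7m$ coefficients are nonzero, and each is used in just one $a_i$. The running time is therefore nearly linear in $n+m$.

## 3 CONCLUSION AND OPEN PROBLEMS

Majority vote and random-order greedy together approximate Max-E3SAT with Clause Advice within $7/8+\Omega(\varepsilon^2)$. We close with two questions.

1. Can the advantage be raised to $\Omega(\varepsilon)$?
2. Is there an equally short argument for arbitrary clause weights, the setting of the separate Corollary D.1 of [CP]? Theorem 1.2 covers integer weights when each unit of weight carries its own independent advice. We make no claim when a clause of arbitrary weight carries only one prediction per variable.

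## REFERENCES

Anders Aamand, Justin Y. Chen, Siddharth Gollapudi, Sandeep Silwal, and Hao Wu. Improved approximations for hard graph problems using predictions. arXiv:2505.23967, 2025.

Anonymous. [CP] Using clause predictions for learning-augmented constraint satisfaction. Manuscript under double-blind review, n.d.

Idan Attias, Xing Gao, and Lev Reyzin. Learning-augmented algorithms for Boolean satisfiability. arXiv:2505.06146, 2025.

Béla Bollobás and Alex Scott. Better bounds for Max Cut. In *Contemporary Combinatorics*. Springer, 2002.

Vincent Cohen-Addad, Tommaso d'Orsi, Anupam Gupta, Euiwoong Lee, and Debmalya Panigrahi. Learning-augmented approximation algorithms for maximum cut and related problems. In *NeurIPS*, 2024.

David Conlon, Jacob Fox, Matthew Kwan, and Benny Sudakov. Hypergraph cuts above the average. arXiv:1803.08462, 2018.

Kevin P. Costello, Asaf Shapira, and Prasad Tetali. On randomizing two derandomized greedy algorithms. *Journal of Combinatorics*, 1(3–4):265–283, 2010.

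Robert Crowston, Michael Fellows, Gregory Gutin, Mark Jones, Frances Rosamond, Stéphan Thomassé, and Anders Yeo. Simultaneously satisfying linear equations over $\mathbb F_2$: MaxLin2 and Max-$r$-Lin2 parameterized above average. arXiv:1104.1135, 2011.

Suprovat Ghoshal, Konstantin Makarychev, and Yury Makarychev. Constraint satisfaction problems with advice. In *SODA*, pp. 1202–1221, 2025.

Johan Håstad. On bounded occurrence constraint satisfaction. *Information Processing Letters*, 74(1–2):1–6, 2000.

Johan Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4):798–859, 2001.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

David S. Johnson. Approximation algorithms for combinatorial problems. *Journal of Computer and System Sciences*, 9(3):256–278, 1974.

Howard Karloff and Uri Zwick. A 7/8-approximation algorithm for MAX 3SAT? In *FOCS*, pp. 406–415, 1997.

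Eun Jung Kim and Ryan Williams. Improved parameterized algorithms for constraint satisfaction. arXiv:1008.0213, 2010.

Ramamohan Paturi, Pavel Pudlák, Michael E. Saks, and Francis Zane. An improved exponential-time algorithm for $k$-SAT. *Journal of the ACM*, 52(3):337–364, 2005.

Uri Zwick. Computer assisted proof of optimal approximability results. In *SODA*, pp. 496–505, 2002.

## A OTHER RELATED WORKS

**Predictions.** The model and the use of Hoeffding's inequality on majority votes come from [CP]. Aamand et al. (2025) study analogous edge predictions for graph problems, treating high-degree and low-degree vertices separately. Attias et al. (2025) obtain $7/8+\Omega(\varepsilon)$ in a different model, which reveals a random $\varepsilon$-fraction of $x^*$ without error.

**Gains above the average.** Kim & Williams (2010) obtain a gain linear in the number of relevant variables from successive maximal families of disjoint monomials. Crowston et al. (2011, Theorem 6) use sum-free sets and Gaussian elimination. Applied to (2), their deterministic algorithm achieves value at least $7m/8+\lceil\rho/3\rceil/8$, where $\rho$ is the $\mathbb F_2$-rank of the sets $S$ with $c_S\ne0$. A basis of these sets covers $R$, so $\rho\ge r/3$. Their algorithm could therefore replace Algorithm 1, making Algorithm 2 deterministic given the advice. Our proof uses neither result.

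**Ingredients of Lemma 2.3.** Costello et al. (2010) studied Johnson's algorithm in random order for general Max-SAT. Conlon et al. (2018) obtain a linear gain for hypergraph cuts from a random order and a greedy algorithm that postpones ties. The idea that odd parity prevents a tie is familiar from greedy proofs of the Edwards bound for Max-Cut (see, e.g., Bollobás & Scott, 2002). Generating an order from independent arrival times is standard (e.g., Paturi et al., 2005). The nonvanishing step is the usual argument for the minimum distance of Reed–Muller codes. We have not seen these ingredients combined as below.

## B PROOF OF MAIN THEOREM 1.2

*Proof of Theorem 1.2.* Let $\lambda=\varepsilon^2/100$. A maximum is at least any weighted average, so Lemmas 2.2 and 2.3 and the bound $m\ge OPT$ give

$$
\begin{aligned}
\mathbb E\max\{f(y),f(z)\}
&\ge\lambda\left(OPT-\frac r{\varepsilon^2}\right)+(1-\lambda)\left(\frac78\,OPT+\frac r{96}\right)\\
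&=\left(\frac78+\frac{\varepsilon^2}{800}\right)OPT+r\left(\frac{1-\lambda}{96}-\frac1{100}\right).
\end{aligned}
$$

The last term is nonnegative because $\lambda\le1/100$. □

## C OMITTED PROOFS OF SECTIONS 1 AND 2

*Proof of Lemma 2.2.* Applying (1) to the $d_i$ independent variables $x_i^*\tilde x_i(C)$ gives $\Pr[y_i\ne x_i^*]\le e^{-\varepsilon^2d_i/2}$.

Start from $x^*$ and flip, one at a time, the coordinates $i\in R$ with $y_i\ne x_i^*$. Flipping coordinate $i$ loses at most $d_i$ clauses. The final assignment agrees with $y$ on $R$, so its value is $f(y)$. Hence

$$OPT-\mathbb Ef(y)\le\sum_{i\in R}d_i\,e^{-\varepsilon^2d_i/2}\le\frac r{\varepsilon^2},$$

where the last step uses $ue^{-u/2}\le2/e<1$ with $u=\varepsilon^2d_i$. □

*Proof of Lemma 2.3.* Grouping the monomials of (2) by their last variable gives

$$8f(z)=7m+\sum_iz_ia_i=7m+\sum_i|a_i|.$$

This proves the first claim. The $a_i$ are integers, so for the second it suffices to show that $\Pr[a_i\ne0]\ge1/12$ for each $i\in R$.

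Generate the order by sorting independent uniform times $t_1,\dots,t_n\in[0,1]$. Fix $i\in R$. For $j\ne i$, let $b_j=1$ if $t_j<t_i$, and $b_j=0$ otherwise. Let $g\ge1$ be the greatest common divisor of the coefficients $c_S$ with $S\ni i$. Every $z_j=\pm1$ is odd, so whatever values the algorithm has chosen,

$$\frac{a_i}g\equiv\sum_{S\ni i}\frac{c_S}g\prod_{j\in S\setminus\{i\}}b_j\pmod2.\tag{3}$$

By the choice of $g$, some set $T\ni i$ has $c_T/g$ odd. Choose a largest such $T$.

Now condition on $t_i=t$ and on all $b_j$ with $j\notin T$. The right side of (3) becomes a multilinear polynomial over $\mathbb F_2$ in the at most two bits $b_j$ with $j\in T\setminus\{i\}$. By the maximality of $T$, the product of these bits still has coefficient $1$, so the polynomial is nonzero. It therefore equals $1$ at some setting of the bits: take a minimal monomial, and set its bits to $1$ and the others to $0$.

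Under the conditioning, these bits are independent and each equals $1$ with probability $t$. That setting thus has probability at least $\min(t,1-t)^2$, and it makes $a_i/g$ odd. Therefore

$$\Pr[a_i\ne0]\ge\int_0^1\min(t,1-t)^2\,dt=\frac1{12}.\qquad\square$$

*Proof of Corollary 1.3.* Equation (2) becomes $2^kf(x)=(2^k-1)m+\sum_{1\le|S|\le k}c_Sx^S$ with integer $c_S$, and we run the same algorithm. Lemma 2.2 is unchanged. In Lemma 2.3 there are now at most $k-1$ free bits, and $\int_0^1\min(t,1-t)^{k-1}dt=1/(k2^{k-1})$. Thus

$$\mathbb Ef(z)\ge(1-2^{-k})m+\frac{2r}{k4^k}.$$

Average the two bounds as in Appendix B, with $\lambda=\varepsilon^2/(k4^k)\le1/2$. The coefficient of $r$ is $(1-2\lambda)/(k4^k)\ge0$, and the coefficient of $OPT$ is $1-2^{-k}+\varepsilon^2/(k8^k)$. □
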